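# From Means to Distributions: When End-to-End Self-Predictive RL Converges to the Coarsest Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-predictive agents train one encoder with a value loss and a squared loss for predicting the next latent state. Whether this joint training converges has been open. In stochastic environments the squared loss also appears too weak, because it constrains only a mean. We analyze a version of this method with a linear encoder on fixed history features, linear heads, and one fixed activation on the prediction target. We assume that the features can express some finite self-predictive abstraction, and that their projected Bellman operator is a contraction. Suppose that the latent space is wide, the latent model has a scaled orthogonal initialization, the auxiliary weight is small, and the heads and targets move slowly. We prove that, with high probability, stochastic gradient descent on i.i.d. single transitions converges to $Q^*$ and to *exactly the coarsest self-predictive abstraction*. The limit determines the whole distribution of its next latent state and discards every distractor. No regularizer, reward model, double sampling, or symmetry of the dynamics is needed. If a reward head replaces the critic, the contraction assumption can be dropped and the learned features are Bellman complete. Our thresholds on width and step sizes are not explicit.

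## 1 Introduction

A representation of states or histories is *self-predictive* if it determines the expected reward and the distribution of its own next value. Ni et al. (2024) showed that many methods in deep reinforcement learning (RL) aim at this property. They distilled these methods into a minimalist algorithm: add one $\ell_2$ latent prediction loss, with a stop-gradient target, to a model-free agent.

Their theory leaves three gaps between the algorithm and its goal.

- **Convergence.** Their dynamical result concerns the auxiliary loss alone, and they list the joint optimization as unresolved.
- **Stochasticity.** They connect the $\ell_2$ loss only to the *mean* of the next latent state. Their argument for removing the reward model needs its *distribution*.
- **Compression.** Their non-collapse theorem preserves the rank of the encoder, so it cannot explain a reduction to the task-relevant dimensions.

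We close all three gaps for an instance of this algorithm with fixed features, under the two assumptions of Sec. 2. The key choice is to reverse the usual ordering of speeds. Most previous analyses let the latent model learn much faster than the encoder, which conserves the Gram matrix of the encoder. We let the encoder learn faster, which conserves a Gram matrix of the latent model. The encoder is then free to collapse. We prove that it collapses in exactly the irrelevant directions.

Our contributions are as follows. For sufficiently wide latents and sufficiently separated step sizes, we prove that the joint stochastic updates converge from an arbitrary initial encoder, and we identify the limit (Thm. 2). With a non-affine activation and a realizable abstraction, the limit is the coarsest self-predictive abstraction (Thm. 1). Phased training reaches the same abstraction even when fitted Q-iteration diverges on the input features (Cor. 1). The main new tool is a monotone operator norm that keeps the latent model away from saddle points while its targets move (Sec. 4.2).

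## 2 Background

**POMDPs and data.** We consider a partially observable Markov decision process (POMDP) with $A$ actions, bounded rewards, and discount $\gamma\in[0,1)$. A history $h$ is followed by $h'=(h,a,o')$. In an MDP, $h$ may be replaced by the state. Write $\bar r_a(h)=\mathbb E[r\mid h,a]$ and $(\mathcal P_af)(h)=\mathbb E[f(h')\mid h,a]$. Training tuples $(h,a,r,h')$ are i.i.d., with $h\sim\mu$ and $a\sim\beta(\cdot\mid h)$. The policy $\beta$ is known and bounded away from zero. The distribution $\mu$ need not be stationary.

**Self-predictive abstractions.** Following Subramanian et al. (2022) and Ni et al. (2024), an encoder $z=\phi_L(h)$ is self-predictive if there are $R_z,P_z$ such that, for all $h,a$,
$$\bar r_a(h)=R_z(\phi_L(h),a),\tag{RP}$$
$$\Pr(z'\in\cdot\mid h,a)=P_z(\cdot\mid\phi_L(h),a).\tag{ZP}$$
The weaker condition EZP asks this only of the mean of $z'$. A self-predictive encoder is *coarsest* if it is a function of every other one. In an MDP, its level sets are the bisimilarity classes (Givan et al., 2003; Li et al., 2006).

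**Features.** Fix a bounded map $x(h)\in\mathbb R^n$, such as a history window or the output of a frozen sequence model, with $\Sigma=\mathbb E_\mu[xx^\top]\succ0$. Let $\mathcal F=\{u^\top x:u\in\mathbb R^n\}$, with the inner product of $L^2(\mu)$ and orthogonal projection $\Pi_{\mathcal F}$. Choose $\ell\ge1$ such that
$$\sum_a\mathbb E_{h\sim\mu}\,\mathbb E\big[x(h')x(h')^\top\mid h,a\big]\preceq\ell^2\Sigma .$$
Such an $\ell$ always exists. If the features are stationary under uniform actions, $\ell=\sqrt A$ works. The projected Bellman operator on $\mathcal F^A$ is
$$(\mathcal TQ)_a=\Pi_{\mathcal F}\big(\bar r_a+\gamma\mathcal P_a\max_{a'}Q_{a'}\big).$$

**Assumption 1 (stable value learning).** $\mathcal T$ is a contraction in some norm. We denote its fixed point by $\hat Q$.

**Assumption 2 (realizability).** Some self-predictive encoder takes finitely many values, and the indicators of its level sets belong to $\mathcal F$.

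Assumption 1 holds in the sup norm for one-hot features of any finite partition of histories, and for Bellman-complete features. Both assumptions hold in every finite MDP with one-hot features and fully supported $\mu$. They also hold for one-hot history windows whenever the window determines some self-predictive abstraction. The window itself need not be Markov, so it may contain distractors with unbounded memory.

## 3 What Does End-to-End Training Learn?

### 3.1 A Minimalist Algorithm with Slow Heads

The encoder is $z=\phi^\top x(h)$ with $\phi\in\mathbb R^{n\times d}$. The critic is $w_a^\top z$ and the latent model is $G_a^\top z$. Write $w=[w_1,\dots,w_A]\in\mathbb R^{d\times A}$ and $G=[G_1,\dots,G_A]\in\mathbb R^{d\times Ad}$.

Fix a 1-Lipschitz activation $\kappa$, such as ReLU or tanh. With fixed biases $b\in\mathbb R^d$, define
$$\kappa_d(z)_j=d^{-1/2}\kappa(\sqrt d\,z_j+b_j).$$
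Bars on parameters denote exponential moving average (EMA) targets, which receive no gradient. The losses are
$$\mathcal L_{\rm RL}=\frac{\big(w_a^\top\phi^\top x(h)-r-\gamma\max_{a'}\bar w_{a'}^\top\bar\phi^\top x(h')\big)^2}{2\beta(a\mid h)},\qquad
\mathcal L_{\rm aux}=\frac{\big\|G_a^\top\phi^\top x(h)-\kappa_d(\bar\phi^\top x(h'))\big\|^2}{2\beta(a\mid h)}.$$
For injective $\kappa$, one can regard $\kappa_d(z)$ as the latent state. Then $\mathcal L_{\rm aux}$ is the importance-weighted $\ell_2$ objective of Ni et al. (2024), with heads that read the pre-activation.

> **Algorithm 1.** Parameters: width $d$, gain $\alpha$, ratio $\varepsilon$, offset $j_0$.
>
> **Initialize.** Draw independently $b\sim\mathcal N(0,I_d)$, a uniformly random $e\in\mathbb R^{d\times A}$ with $e^\top e=I$, and a Haar orthogonal matrix $O$ of order $Ad$. Let $P=I-ee^\top$, and let $O_{\rm top}$ be the first $d$ rows of $O$. Set $w=\bar w=e$, $\;G=G_0:=\alpha PO_{\rm top}$, and $\phi=\bar\phi=\phi_0$.
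>
> **Update.** At step $j$, draw one tuple, set $\eta=1/(j+j_0)$, and apply simultaneously
> $$\phi\leftarrow\phi-\eta\nabla_\phi(\mathcal L_{\rm RL}+\varepsilon\mathcal L_{\rm aux}),\qquad w\leftarrow w-\varepsilon^2\eta\nabla_w\mathcal L_{\rm RL},\qquad G\leftarrow G-\varepsilon^2\eta\nabla_G\mathcal L_{\rm aux},$$
> $$\bar\phi\leftarrow\bar\phi+\varepsilon\eta(\phi-\bar\phi),\qquad\bar w\leftarrow\bar w+\varepsilon\eta(w-\bar w).$$

### 3.2 The Limiting Representation

**Theorem 1 (End-to-end training finds the coarsest self-predictive abstraction).** *Suppose Assumptions 1 and 2 hold, the abstraction in Assumption 2 has at most $k$ values, and $\kappa$ is not affine. Fix $\alpha\ge5\ell\sqrt{Ak}$ and $\delta>0$. There is a $d_0$ with the following property. For every $d\ge d_0$ and every $\phi_0$, if $\varepsilon$ is small enough and then $j_0$ is large enough, the parameters of Algorithm 1 converge with probability at least $1-\delta$ to a limit such that:*

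1. *the critic equals $Q^*$ at every history;*
2. *the encoder $z$ satisfies RP and ZP, and the expected reward and every latent transition probability are linear in $z$;*
3. *$z$ is a function of every self-predictive encoder.*

*The width $d_0$ depends only on $k,\alpha,\ell,\kappa,\delta$, the coarsest abstract MDP, and the law of its state under $\mu$.*

Thus, given $\ell$, the required width depends neither on the number of features nor on the distractors. The initial encoder may be completely collapsed.

Thm. 1 follows from a convergence result that needs no realizability. For $f\in\mathcal F$ and $b\in\mathbb R$, put
$$M_a(f,b)=\Pi_{\mathcal F}\,\mathcal P_a\,\kappa(f+b).$$
Let $S$ be the smallest subspace of $\mathcal F$ that contains $\hat Q_1,\dots,\hat Q_A$ and satisfies $M_a(S,\mathbb R)\subseteq S$ for every $a$.

**Theorem 2 (Convergence of the joint updates).** *Suppose Assumption 1 holds and $\kappa$ is any 1-Lipschitz function. Fix $k\ge\max(1,\dim S)$, $\alpha\ge5\ell\sqrt{Ak}$, and $\delta>0$. With the same quantifiers on $d,\phi_0,\varepsilon,j_0$ as in Thm. 1, the parameters converge with probability at least $1-\delta$ to a limit such that*
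$$\operatorname{span}(z_1,\dots,z_d)=S,\qquad w_a^\top z=\hat Q_a,\qquad G_a^\top z=\Pi_{\mathcal F}\mathcal P_a\kappa_d(z)\quad\text{for all }a.$$
*The width $d_0$ depends only on $A,k,\alpha,\ell,\kappa,\delta$, and on $\hat Q$ and the maps $M_a$ viewed within the inner product space $S$.*

Setting $\gamma=0$ in $\mathcal L_{\rm RL}$ turns the critic into a reward model. This gives the representation step of *phased* training.

**Corollary 1 (Phased training needs only realizability).** *Run Algorithm 1 with $\gamma=0$ in $\mathcal L_{\rm RL}$. Then convergence and conclusions 2 and 3 of Thm. 1 hold without Assumption 1. For every discount in $[0,1)$, the linear functions of the limiting encoder are Bellman complete, and population fitted Q-iteration on them converges to $Q^*$.*

This can be a strict gain over the input features. Adapting Tsitsiklis and Van Roy (1996), take the class indicators together with one distractor feature $\xi$ that evolves by $\xi'=2\operatorname{sign}\xi$. Under $\mu$, let $\xi$ be an independent uniform sign. Then $\mathcal T(Q^*+t\xi)=Q^*+2\gamma t\xi$. For $\gamma>1/2$ and $t\neq0$, fitted Q-iteration on the input features diverges. The learned encoder removes $\xi$.

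### 3.3 Which Guarantees Do Prior Analyses Give?

| Work | Losses | Dynamics | Guarantee |
|---|---|---|---|
| Tang et al. (2023) | latent | symmetric, fixed policy | ascent of a spectral objective |
| Ni et al. (2024) | latent | POMDP | $\phi^\top\phi$ is conserved |
| Khetarpal et al. (2025) | latent | symmetric for each action | ascent of a spectral objective |
| Voelcker et al. (2024) | TD + latent | real diagonalizable, fixed policy | a good critical point exists |
| Yu et al. (2025) | regression + latent | deterministic | zero loss separates inequivalent observations |
| This work | Q-learning + latent | POMDP, Assumptions 1–2 | convergence to the coarsest abstraction |

The closest work is Voelcker et al. (2024), who leave even the local stability of their joint critical point open. De Melo Costa et al. (2026) show, under a spectral decoupling assumption, that a large predictor stabilizes collapse. We use that effect deliberately. Jiang (2024) explains the double sampling obstacle for bisimulation losses. Amortila et al. (2024) give statistical guarantees for an optimistic self-predictive estimator, rather than for gradient training.

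Several ingredients have precedents. Predictions of predictions appear in TD networks (Sutton and Tanner, 2004), and random ones in Zheng et al. (2021). Subramanian et al. (2022) propose matching latent distributions through kernel means. Conservation laws between layers, and the use of unbalanced initialization, are known for fixed targets (Du et al., 2018; Min et al., 2021).

## 4 On the Mechanism

We outline the argument here. Complete proofs are in the appendix.

### 4.1 Why Are Distractors Discarded?

When the encoder is at a stationary point, training the latent model conserves $PGG^\top P=\alpha^2P$. This mirrors the non-collapse theorems of Tang et al. (2023) and Ni et al. (2024). The stationarity equation of the encoder is then a contraction with factor at most $\ell/\alpha$. The contraction preserves $S$, so its fixed point has no component outside $S$, however predictable that component may be.

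### 4.2 Why Does Nothing Else Collapse?

The latent model has $Ad$ outputs but only $d$ inputs. A prediction error in the kernel of $G$ sends no gradient to the encoder, so training could stall with a necessary feature missing.

We show that, over any bounded time, the targets stay near a subspace $\mathcal Y\subset\mathbb R^{Ad}$ whose dimension does not grow with $d$. Although $\mathcal Y$ depends on $G_0$, the map $G_0$ is well conditioned on it. Outputs orthogonal to $\mathcal Y$ have target zero, so the block of $G$ that produces them can only shrink in operator norm. The conservation law then forces the complementary block to remain invertible, whatever the targets do inside $\mathcal Y$ (Lemma 3).

### 4.3 Why Is a Mean Enough?

In a wide network, the coordinates of $\sqrt d\,z$ behave like independent Gaussian elements of their span. The loss therefore asks for the means of many random ridge functions $\kappa(u^\top z'+b)$. For non-affine $\kappa$, these means determine the law of $z'$.

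The nonlinearity is necessary. Take one action and three absorbing states with rewards $-1,0,1$. Add two states with reward zero: $s_1$ moves to the $\pm1$ states with equal probability, and $s_2$ moves to the $0$ state. With one-hot features and affine $\kappa$, the space $S$ lies in the span of the constants and the functions $\mathcal P^jQ^*$. All of these agree on $s_1$ and $s_2$. By Thm. 2 the limit merges these states, although their next latent distributions differ.

## 5 Discussion

**Recommendations.** The theory suggests trying a nonlinearity between the input of the latent model and its target before adopting a probabilistic loss. For distracting tasks, it suggests a slow latent model with a large orthogonal initialization. We have not tested these suggestions experimentally.

**Limitations.** The features and data distribution are fixed, so we do not treat exploration or the training of deep encoders. Thm. 1 requires a finite abstraction. The thresholds on $d$, $\varepsilon$, and $j_0$ come from compactness and Grönwall arguments and may be impractical. We do not show that the auxiliary loss speeds up value learning.

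**Conclusion.** In the regime studied here, a value loss and one squared prediction loss suffice to learn exactly the coarsest self-predictive abstraction of a stochastic, partially observable task.

# Appendix

## A Notation and Mean Dynamics

Identify $\mathcal F$ with $\mathbb R^n$ through the orthonormal basis $\Sigma^{-1/2}x$. The coordinate functions of the encoder are then the columns of $\Psi=\Sigma^{1/2}\phi$, and $\hat Q\in\mathbb R^{n\times A}$. Unmarked matrix norms are Frobenius norms. Derivatives of absolutely continuous functions are taken almost everywhere.

Let $Y(\Psi)\in\mathbb R^{n\times Ad}$ have column $(a,j)$ equal to $d^{-1/2}M_a(\sqrt d\,\Psi_j,b_j)$. Jensen's inequality gives
$$\|Y(\Psi)-Y(\tilde\Psi)\|\le\ell\|\Psi-\tilde\Psi\|.$$
If the columns of $\Psi$ lie in $S$, so do those of $Y(\Psi)$. We work on the event $\|b\|\le2\sqrt d$, where $\|Y(0)\|\le\sqrt A(|\kappa(0)|+2)$.

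Put $D=\mathcal T(\bar\Psi\bar w)-\Psi w$ and $R=Y(\bar\Psi)-\Psi G$. With time steps $\varepsilon\eta$, the expected update is an Euler step for
$$\begin{aligned}
\dot\Psi&=\Sigma(\varepsilon^{-1}Dw^\top+RG^\top),&\dot w&=\varepsilon\Psi^\top D,&\dot G&=\varepsilon\Psi^\top R,\\
\dot{\bar\Psi}&=\Psi-\bar\Psi,&\dot{\bar w}&=w-\bar w.
\end{aligned}\tag{1}$$
Dots refer to the time $t$. In Appendices B and C, primes refer to the slow time $s=\varepsilon t$.

A constant is *intrinsic* if it depends only on $A,k,\alpha,\ell,\kappa$ and on $\hat Q$ and the $M_a$ within $S$. "With high probability" means with probability tending to one as $d\to\infty$, at a rate depending only on these data and on the stated parameters.

## B The Slow Dynamics

### B.1 The Stationary Encoder

Write $y=(G,w)$, and define
$$\mathcal D=\{y:\ \|G\|_{\rm op}\le\Gamma,\ \|PGG^\top P-\alpha^2P\|_{\rm op}\le\alpha^2/10,\ \|w-e\|\le r_0\}.$$

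**Lemma 1.** *For every $\Gamma$ there is an $r_0>0$ such that, for $y\in\mathcal D$, the equations*
$$\Psi w=\hat Q,\qquad(Y(\Psi)-\Psi G)G^\top P=0\tag{2}$$
*have a unique solution $\Psi_*(y)$. Its columns lie in $S$. Both $\Psi_*$ and $R_*=Y(\Psi_*)-\Psi_*G$ are bounded and Lipschitz on $\mathcal D$. Given $\Gamma$, all constants are intrinsic.*

*Proof.* Write $\Psi=Z+ue^\top$ with $Z=ZP$. The first equation says $u=(\hat Q-Z(w-e))(e^\top w)^{-1}$, which is $O(r_0)$-Lipschitz in $Z$. The second says that $Z$ is a fixed point of
$$Z\mapsto Z+\alpha^{-2}(Y(\Psi)-\Psi G)G^\top P.\tag{3}$$
We have $\|PG\|_{\rm op}\le1.05\alpha$ and $\ell\le\alpha/5$. So this map has Lipschitz constant at most $0.1+0.21+O(r_0)$, which is below $1/2$ for small $r_0$. It preserves matrices with columns in $S$, is bounded at $Z=0$, and is Lipschitz in $y$ for bounded $Z$. The contraction principle gives all claims. ∎

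The *reduced flow* is
$$G'=\Psi^\top R,\qquad G(0)=G_0,\qquad w=e.\tag{4}$$
In the rest of Appendix B, $\Psi=\Psi_*(G,e)$, $R=R_*(G,e)$, and $Y=Y(\Psi)$. Since $RG^\top P=0$, the flow conserves $PGG^\top P=\alpha^2P$. Hence
$$\Psi=\hat Qe^\top+\alpha^{-2}(Y-\hat Qe^\top G)G^\top P.\tag{5}$$
It follows that $\|\Psi\|+\|R\|\le C(1+\|e^\top G\|)$. Also $(e^\top G)'=\hat Q^\top R$. By Grönwall's inequality the flow exists for all time, and $\|\Psi\|,\|R\|,\|G\|_{\rm op}$ are bounded on each $[0,T]$ independently of $d$.

### B.2 Where the Targets Lie

For $W\succeq0$ with range in $S$, define
$$\mathcal C(W)=\sum_a\mathbb E\big[M_a(f,b)M_a(f,b)^\top\big],$$
where $f\sim\mathcal N(0,W)$ and $b\sim\mathcal N(0,1)$ are independent. This map is continuous, because $W\mapsto W^{1/2}$ is continuous and $M_a$ is Lipschitz.

The next proof uses the conditioning method from approximate message passing (Bolthausen, 2014; Rangan et al., 2019).

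**Lemma 2.** *Fix $T,\nu,L>0$. With high probability there is a subspace $\mathcal Y\subset\mathbb R^{Ad}$ such that:*

1. *$\|Y(s)(I-\Pi_{\mathcal Y})\|\le\nu$ for all $s\le T$;*
2. *$\|G_0v\|\ge\alpha\|v\|/\sqrt{2A}$ for all $v\in\mathcal Y$;*
3. *$\|Y(X)Y(X)^\top-\mathcal C(XX^\top)\|\le\nu$ for every $X$ with $\|X\|\le L$, columns in $S$, and rows in $\operatorname{range}(e)+G_0\mathcal Y$.*

*Proof.* Approximate (4) by Euler steps, computing each stationary encoder by finitely many iterations of (3) from zero. All bounds in Lemma 1 are independent of $d$. So a fixed number of evaluations of $Y$ suffices to put every $Y(s)$, $s\le T$, within $\nu$ of a computed value.

Each computed value has rank at most $k$. After each evaluation, append $k$ vectors to an orthonormal list, by a fixed measurable rule, so that its span contains all rows computed so far. Let the final list be $v_1,\dots,v_N$, and let $\mathcal Y$ be its span. Here $N$ is independent of $d$, and claim 1 holds.

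Replace $O$ by $OV$, where $V$ is orthogonal and fixes the vectors listed so far. Every target computed so far satisfies $YV=Y$. By induction, each iterate $G$ becomes $GV$ and each encoder iterate is unchanged, up to and including the next evaluation of $Y$. Any two orthogonal matrices that agree on the list differ by such a $V$. Hence $v_{i+1}$ is a function of $e,b,Ov_1,\dots,Ov_i$.

By Haar invariance, given these variables, $Ov_{i+1}$ is uniform on the unit sphere orthogonal to $Ov_1,\dots,Ov_i$. Thus $[Ov_1,\dots,Ov_N]$ is a uniform orthonormal frame independent of $(e,b)$.

A uniform frame can be represented as $\Xi_0(\Xi_0^\top\Xi_0)^{-1/2}$ with $\Xi_0$ standard Gaussian. Apply this to the frame above and to $e$. The projection $P$ changes each $O_{\rm top}v_i$ by $O(d^{-1/2})$ in probability. Therefore
$$F=\big[e,\ \tfrac{\sqrt A}{\alpha}G_0v_1,\dots,\tfrac{\sqrt A}{\alpha}G_0v_N\big]$$
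satisfies $\|F-\Xi/\sqrt d\|\to0$ in probability, for a standard Gaussian $\Xi\in\mathbb R^{d\times(A+N)}$ independent of $b$. In particular $F^\top F\to I$, which gives claim 2.

Every $X$ in claim 3 equals $KF^\top$, where $K$ ranges over a bounded subset of $S^{A+N}$. Uniformly in $K$, we have $XX^\top-KK^\top\to0$ and $Y(X)-Y(K\Xi^\top/\sqrt d)\to0$. With $\Xi_j$ denoting the $j$th row of $\Xi$, the Gram matrix of $Y(K\Xi^\top/\sqrt d)$ is
$$\frac1d\sum_{j=1}^d\sum_aM_a(K\Xi_j,b_j)M_a(K\Xi_j,b_j)^\top.$$
The summands over $j$ are i.i.d., continuous in $K$, and bounded by $C(1+\|\Xi_j\|^2+b_j^2)$. The uniform law of large numbers gives convergence to $\mathcal C(KK^\top)$, which proves claim 3. ∎

### B.3 The Residual Is Linear in the Encoder

**Lemma 3.** *Fix $T,\nu>0$. With high probability, for every $s\le T$ there is a matrix $J$ with*
$$\|J\|_{\rm op}\le\alpha\sqrt{2A},\qquad\|R-\Psi J\|\le\nu,\qquad\|YY^\top-\mathcal C(\Psi\Psi^\top)\|\le\nu.$$

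*Proof.* Take $\mathcal Y$ from Lemma 2 with an accuracy $\nu_1$ to be chosen. Put $\mathcal Z=G_0\mathcal Y\subset\operatorname{range}P$.

**An auxiliary flow.** Treat $\tilde Y(s)=Y(s)\Pi_{\mathcal Y}$ as a prescribed signal. From $\tilde G(0)=G_0$, solve $\tilde G'=\tilde\Psi^\top\tilde R$, where
$$\tilde R=\tilde Y-\tilde\Psi\tilde G,\qquad\tilde\Psi=\hat Qe^\top+(\tilde Y-\hat Qe^\top\tilde G)\tilde G^\top P(P\tilde G\tilde G^\top P)^+.$$
Then $\tilde R\tilde G^\top P=0$, so $P\tilde G\tilde G^\top P=\alpha^2P$ throughout. We may therefore replace the pseudoinverse by $\alpha^{-2}P$. By (5), the reduced flow solves the same polynomial equation with signal $Y$. Both flows obey the bounds following (5), so Grönwall's inequality gives
$$\|\Psi-\tilde\Psi\|+\|R-\tilde R\|\le C_T\nu_1\quad\text{on }[0,T].\tag{6}$$

**Unused latent directions stay unused.** Let $u\in\operatorname{range}P$ be orthogonal to $\mathcal Z$, and put $v=G_0^\top u$. Then $v\perp\mathcal Y$ and $G_0v=\alpha^2u$. On the affine set $\{\tilde G:\tilde G^\top u=v,\ \tilde Gv=\alpha^2u\}$,
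$$\tilde\Psi u=\alpha^{-2}\tilde Yv-\hat Qe^\top u=0,\qquad\tilde Rv=\tilde Yv-\alpha^2\tilde\Psi u=0.$$
The vector field is thus tangent to this set, and the solution stays in it. Hence $\tilde\Psi=\tilde\Psi(ee^\top+\Pi_{\mathcal Z})$.

**A monotone norm.** Define
$$H=(ee^\top+\Pi_{\mathcal Z})\tilde G(I-\Pi_{\mathcal Y}),\qquad G_{\rm out}=\Pi_{\mathcal Z}H,\qquad G_{\rm in}=\Pi_{\mathcal Z}\tilde G\Pi_{\mathcal Y}.$$
Since $\tilde Y(I-\Pi_{\mathcal Y})=0$,
$$\tilde R(I-\Pi_{\mathcal Y})=-\tilde\Psi H,\qquad H'=-\tilde\Psi^\top\tilde\Psi H.$$
So $\|H\|_{\rm op}$ is nonincreasing. The conservation law gives
$$G_{\rm in}G_{\rm in}^\top+G_{\rm out}G_{\rm out}^\top=\alpha^2\Pi_{\mathcal Z}.\tag{7}$$
Put $\lambda=1/(2A)$. At time zero $H=G_{\rm out}$, so (7) and claim 2 of Lemma 2 give $\|H\|_{\rm op}^2\le(1-\lambda)\alpha^2$. This bound persists. By (7), $G_{\rm in}G_{\rm in}^\top\succeq\lambda\alpha^2\Pi_{\mathcal Z}$ at all times. Since $\dim\mathcal Y=\dim\mathcal Z$, the map $G_{\rm in}:\mathcal Y\to\mathcal Z$ remains invertible.

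**The factorization.** The identity $\tilde R\tilde G^\top\Pi_{\mathcal Z}=0$ reads $\tilde RG_{\rm in}^\top=\tilde\Psi HG_{\rm out}^\top$. Invertibility gives $G_{\rm in}^\top(G_{\rm in}^\top)^+=\Pi_{\mathcal Y}$. Hence $\tilde R=\tilde\Psi J$ with
$$J=HG_{\rm out}^\top(G_{\rm in}^\top)^+-H.$$
The two terms have rows in $\mathcal Y$ and $\mathcal Y^\perp$ respectively, so
$$\|J\|_{\rm op}^2\le(1-\lambda)\alpha^2\Big(\frac{1-\lambda}{\lambda}+1\Big)\le2A\alpha^2.$$
Finally, claim 3 of Lemma 2 applies to $X=\tilde\Psi$, with $L$ taken to be its a priori bound. For small $\nu_1$, (6) and the continuity of $\mathcal C$ transfer both conclusions to $\Psi$ and $R$. ∎

### B.4 No Relevant Direction Is Lost

**Lemma 4.** *For every $B>0$ there is a $\sigma>0$ with the following property. Suppose $W\succeq\hat Q\hat Q^\top$ has range in $S$ and trace at most $B^2$. Suppose also that*
$$u^\top\mathcal C(W)u\le12A\alpha^2\,u^\top Wu+\sigma$$
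*for all unit $u\in S$ with $u^\top\hat Q=0$. Then $W\succeq\sigma I$ on $S$.*

*Proof.* Otherwise take counterexamples for $\sigma=1/i$ and pass to a limit $W$. Its range is a proper subspace of $S$ that contains the columns of $\hat Q$. Let $u\in S$ be a unit vector orthogonal to this range. Then $u^\top\hat Q=0$, and the inequality gives $u^\top\mathcal C(W)u=0$ in the limit. The Gaussian pair $(f,b)$ has full support on $\operatorname{range}(W)\times\mathbb R$. By continuity, $u^\top M_a(f,b)=0$ on this whole set. Thus $\operatorname{range}(W)$ is closed under every $M_a$, contradicting the minimality of $S$. ∎

**Proposition 1.** *There are intrinsic constants $B,\sigma,\Gamma_0$ with the following property. For every $\rho_0>0$ there is a $T$, independent of $d$, such that with high probability $\|R(s_1)\|\le\rho_0$ for some $s_1\le T$, and on $[0,s_1]$,*
$$\|\Psi\|\le B,\qquad\|G\|_{\rm op}\le\Gamma_0,\qquad\Psi\Psi^\top\succeq\sigma I\text{ on }S.$$

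*Proof.* Let $B$ be an intrinsic bound on $\|\Psi(0)\|+\|R(0)\|$, and take $\sigma$ from Lemma 4. Choose $T>0$ with $Be^{-\sigma T/2}<\rho_0$. Apply Lemma 3 with $\nu\le\rho_0/4$ and $\nu+2\nu^2\le\sigma$. Put $\rho=\|R\|$ and $g=\|\Psi^\top R\|$. We argue on $[0,T]$ up to the first time $s_1$ at which $\rho\le\rho_0$.

The matrix $\Psi^\top R$ has rank at most $k$, so
$$\rho^2\le\langle J,\Psi^\top R\rangle+\nu\rho\le\alpha\sqrt{2Ak}\,g+\rho^2/4.$$
Therefore
$$\rho^2\le2\alpha\sqrt{Ak}\,g.\tag{8}$$

We have $\Psi'=\Psi'P$ and $R'=Y'-\Psi'G-\Psi\Psi^\top R$. Differentiating $RG^\top P=0$ gives
$$\alpha^2\Psi'=Y'G^\top P+RR^\top\Psi P.$$
Since $\|Y'\|\le\ell\|\Psi'\|$, it follows that
$$\|\Psi'\|\le\frac{\rho g}{\alpha(\alpha-\ell)}.\tag{9}$$
Moreover $\langle R,\Psi'G\rangle=\langle RG^\top P,\Psi'\rangle=0$. Using (8), (9), and $\alpha-\ell\ge4\ell\sqrt{Ak}$,
$$\rho\rho'=-g^2+\langle R,Y'\rangle\le-g^2+\frac{\ell\rho^2g}{\alpha(\alpha-\ell)}\le-\frac{g^2}{2}.\tag{10}$$
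By (8) and (10), $\rho g\le-4\alpha\sqrt{Ak}\,\rho'$. So (9) gives $\|\Psi'\|\le-\rho'$, and hence $\|\Psi\|\le B$.

Now let $W=\Psi\Psi^\top\succeq\hat Q\hat Q^\top$. If $u$ is a unit vector with $u^\top\hat Q=0$, then $u^\top\Psi=u^\top\Psi P$. Since $Y=\Psi G+R$, Lemma 3 gives
$$\|u^\top Y\|\le\alpha(1+\sqrt{2A})\|u^\top\Psi\|+\nu.$$
Thus $u^\top\mathcal C(W)u\le12A\alpha^2u^\top Wu+2\nu^2+\nu$, and Lemma 4 yields $W\succeq\sigma I$ on $S$.

The columns of $R$ lie in $S$, so $g\ge\sqrt\sigma\rho$. By (10),
$$\rho'\le-\sqrt\sigma\,g/2\le-\sigma\rho/2.$$
Hence $s_1\le T$, and the path of $G$ has length at most $2B/\sqrt\sigma$. Take $\Gamma_0=\alpha+2B/\sqrt\sigma$. ∎

## C From the Slow Dynamics to Stochastic Gradient Descent

We follow the two-timescale strategy of Borkar (1997). Our equilibria are not isolated and $\varepsilon$ is fixed, so we give the estimates directly.

### C.1 A Trapping Ball

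Use Lemma 1 with $\Gamma=\Gamma_0+1$. Write $\rho(y)=\|R_*(y)\|$ and $X(y)=(\Psi_*^\top R_*,0)$.

Consider any path in $\mathcal D$ with $y'=X(y)+\chi$. Differentiating (2) and using $R_*G^\top P=0$ gives
$$\Psi_*'w=O(\|\chi\|),\qquad\big(Y(\Psi_*)'-\Psi_*'G\big)G^\top P=O(\rho^2+\|\chi\|).$$
The contraction estimate in Lemma 1 then gives $\|\Psi_*'\|=O(\rho^2+\|\chi\|)$. Hence, with intrinsic constants,
$$R_*'=-\Psi_*\Psi_*^\top R_*+O(\rho^2+\|\chi\|).$$

Let $\mathcal B$ be the ball of radius $r_1$ about the point $(G(s_1),e)$ of Prop. 1. On $\mathcal B$ we have $\rho\le\rho_0+O(r_1)$. We can thus choose an intrinsic $r_1$, and then an intrinsic $\rho_0\le\sigma r_1/(64(B+1))$, with two properties. First, the $r_1$-neighborhood of the reduced path on $[0,s_1]$ lies in $\mathcal D$. Second, in $\mathcal B$,
$$\|\Psi_*\|\le B+1,\qquad\Psi_*\Psi_*^\top\succeq\tfrac\sigma2I\text{ on }S,\qquad\rho'\le-\tfrac\sigma4\rho+C\|\chi\|.\tag{11}$$
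Choose $d_0$ so that, for $d\ge d_0$, Prop. 1 holds for this $\rho_0$ with probability at least $1-\delta/2$. This $d_0$ has the dependence claimed in Thm. 2. We now fix an initialization in that event. All later bounds are uniform over it.

### C.2 Tracking the Stationary Encoder

Let $\theta$ collect all parameters, with initial value $\theta_0$, and write (1) as $\dot\theta=\mathsf F(\theta)$.

**Proposition 2.** *For all sufficiently small $\varepsilon$, there are $\zeta_0>0$ and a bounded set $\mathcal K$ with the following property. Every absolutely continuous path with*
$$\|\theta(0)-\theta_0\|+\int\|\dot\theta-\mathsf F(\theta)\|\,dt\le\zeta_0$$
*stays in $\mathcal K$. If it is defined for all $t\ge0$, it converges to a point with $y\in\mathcal B$, $\Psi=\bar\Psi=\Psi_*(y)$, $w=\bar w$, and $R_*(y)=0$.*

*Proof.* We first treat exact solutions. Constants $c,C>0$ may now depend also on $\Sigma$, $\mathcal T$, and $\|\phi_0\|$, but not on $\varepsilon$. Let $|\cdot|$ be the norm in Assumption 1. Put $\xi=\Psi-\Psi_*(y)$, $\bar\xi=\bar\Psi-\Psi_*(y)$, and $\bar Q=\bar\Psi\bar w$. Define
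$$p=\|D\|,\quad q=|\bar Q-\hat Q|,\quad m=\|w-\bar w\|,\quad v=\big(\alpha^{-2}\|\Sigma^{-1/2}\xi P\|^2+\|\bar\xi P\|^2\big)^{1/2},$$
and $E=p+q+m+v$. Initially $E\le C$. We argue until the first exit from the region
$$y\in\mathcal D,\qquad\|w-e\|,\ \|\bar w-e\|\le\sqrt\varepsilon,\qquad E\le\varepsilon^{-1/2}.\tag{12}$$

**Static bounds.** We have $\xi w=\mathcal T\bar Q-\hat Q-D$ and $\bar\xi\bar w=\bar Q-\hat Q+\Psi_*(w-\bar w)$. Together with (12), these give
$$\|\xi\|+\|\bar\xi\|\le CE,\qquad\|\xi e\|+\|\bar\xi e\|\le C(p+q+m+\sqrt\varepsilon E).$$
Hence $R=R_*+O(E)$ and $\|\Psi\|\le C\varepsilon^{-1/2}$. It follows that $\|\dot w\|\le C\sqrt\varepsilon\,p$ and $\|\dot\Psi_*\|\le C\sqrt\varepsilon(E+\rho)$.

**The critic.** From (1),
$$\dot{\bar Q}=\mathcal T\bar Q-\bar Q-D-(\xi-\bar\xi)(w-\bar w),$$
$$\dot D=\tfrac{d}{dt}\mathcal T\bar Q-\varepsilon^{-1}\Sigma Dw^\top w-\Sigma RG^\top w-\varepsilon\Psi\Psi^\top D.$$
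The first identity gives $\|\dot{\bar Q}\|\le CE$. In the second, $\langle D,\Sigma Dw^\top w\rangle\ge cp^2$, and the last term can only decrease $p$. Using Assumption 1 for $q$, we obtain
$$\dot p\le-\frac c\varepsilon p+C(E+\rho),\qquad\dot q\le-cq+Cp+C\sqrt\varepsilon E,\qquad\dot m\le-m+C\sqrt\varepsilon\,p.\tag{13}$$

**The remaining latent directions.** We have
$$RG^\top P=\big(Y(\bar\Psi)-Y(\Psi_*)-\xi G\big)G^\top P,\qquad\|w^\top P\|\le\sqrt\varepsilon.$$
Put $a_1=\|\xi P\|$ and $a_2=\|\bar\xi P\|$. In $v\dot v$, the weight $\Sigma^{-1}$ cancels the factor $\Sigma$ in (1). The terms involving only $\xi P$ and $\bar\xi P$ sum to at most
$$-0.9a_1^2+0.21a_1a_2+a_1a_2-a_2^2\le-\tfrac14(a_1^2+a_2^2).$$
The other terms come from $\xi e$, $\bar\xi e$, $\varepsilon^{-1}Dw^\top P$, and $\dot\Psi_*$. Thus
$$\dot v\le-cv+C\big(\varepsilon^{-1/2}p+q+m+\sqrt\varepsilon(E+\rho)\big).$$

Set $V=\varepsilon^{1/4}p+C_1(q+m)+v$, with $C_1$ a large constant. For small $\varepsilon$, the term $-c\varepsilon^{-3/4}p$ in $\dot V$ absorbs all other multiples of $p$. Therefore
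$$\dot V\le-cE+C\varepsilon^{1/4}\rho.\tag{14}$$
Since $V\le CE$ and $\rho$ is bounded on $\mathcal D$, we get $V\le C$. So $q+m+v\le C$, and (13) then gives $p\le C$. Hence $E\le C$, and in slow time
$$y'=X(y)+O(E).$$

**Reaching the ball.** Integrating (14) gives $\int_0^{s_1}E\,ds=O(\varepsilon^{1/4})$. By Grönwall's inequality, $y$ stays within $O(\varepsilon^{1/4})$ of the reduced path on $[0,s_1]$. Put $U=\rho+\varepsilon^{7/8}V$. For small $\varepsilon$, the point $y(s_1)$ is within $r_1/4$ of the center of $\mathcal B$, and $U(s_1)\le2\rho_0$.

**Staying in the ball.** While $y\in\mathcal B$, (11) and (14) give
$$U'\le-\tfrac\sigma8\rho-c\varepsilon^{-1/8}E\le-\tfrac\sigma8U.$$
For small $\varepsilon$, the first of these inequalities also gives
$$\|y'\|\le(B+1)\rho+CE\le-\frac{8(B+1)}{\sigma}U'.$$
The remaining path of $y$ therefore has length at most $16(B+1)\rho_0/\sigma\le r_1/4$, so it stays in $\mathcal B$.

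We have also shown that $\int(E+\rho)\,ds\le C$. Integrating the first inequality in (13) now gives $\int p\,dt\le C$. Hence $\|w-e\|\le C\varepsilon$, and the same bound holds for its moving average $\bar w$. So the solution never exits (12). Finally, $U\to0$ forces $E,\rho\to0$, and $y$ converges because its path has finite length.

**Perturbations.** Fix $\varepsilon$, and let $\zeta=\dot\theta-\mathsf F(\theta)$. The region (12) is bounded, and all quantities above are Lipschitz functions of $\theta$ on it. So each differential inequality acquires an extra term of at most $C_{\varepsilon,d}\|\zeta\|$. Each bound used to exclude an exit holds with a positive margin and changes by $O(\zeta_0)$. For small $\zeta_0$ there is still no exit. Since $\zeta$ is integrable, we still have $U\to0$, and $y$ still has finite length. ∎

### C.3 Proof of Theorem 2

Write Algorithm 1 as
$$\theta_{j+1}=\theta_j+\Delta_j(\mathsf F(\theta_j)+N_j),\qquad\Delta_j=\varepsilon/(j+j_0),$$
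where the $N_j$ are martingale differences. Let $\tau$ be the first index at which $\theta_j$ leaves the 1-neighborhood of $\mathcal K$. Before $\tau$, the $N_j$ are uniformly bounded. The tails
$$Z_j=\sum_{i\ge j}\Delta_iN_i\mathbf 1\{i<\tau\}$$
therefore converge and satisfy $\mathbb E\|Z_j\|^2\le C/(j+j_0)$. By this bound and Doob's inequality, both $\sum_j\Delta_j\|Z_j\|$ and $\sup_j\|Z_j\|$ have expectation $O(j_0^{-1/2})$. Also $Z_j\to0$ almost surely.

For $j<\tau$, the points $\tilde\theta_j=\theta_j+Z_j$ satisfy $\tilde\theta_{j+1}=\tilde\theta_j+\Delta_j\mathsf F(\theta_j)$. The field $\mathsf F$ is locally Lipschitz. So, on the event $\sup_j\|Z_j\|\le1$, their linear interpolation obeys
$$\|\tilde\theta(0)-\theta_0\|+\int\|\dot{\tilde\theta}-\mathsf F(\tilde\theta)\|\,dt\le\|Z_0\|+C\sum_j\Delta_j(\|Z_j\|+\Delta_j).$$
For large $j_0$, with probability at least $1-\delta/2$, this event holds and the right side is at most $\zeta_0$. Prop. 2 is deterministic, so it applies to each such path. If $\tau$ were finite, we would have $\theta_\tau=\tilde\theta_\tau\in\mathcal K$, a contradiction. Hence $\tau=\infty$, and $\theta_j$ converges to a point as in Prop. 2.

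At this point, Lemma 1 and (11) show that the columns of $\Psi$ span exactly $S$. The identities $\Psi w=\hat Q$ and $\Psi G=Y(\Psi)$ are the other two claims. ∎

## D Identifying the Limit

**Proof of Theorem 1.** Let $\mathcal G\subseteq\mathcal F$ be the space of all functions of the abstraction in Assumption 2. By RP and ZP, it contains each $\bar r_a$ and is invariant under each $\mathcal P_a$. It is also closed under pointwise operations. So $\mathcal T$ agrees with the true Bellman operator on $\mathcal G^A$, and $\hat Q=Q^*\in\mathcal G^A$. Likewise $M_a(f,b)=\mathcal P_a\kappa(f+b)\in\mathcal G$ for $f\in\mathcal G$. Thus $S\subseteq\mathcal G$, so $\dim S\le k$ and Thm. 2 applies. Since $\Sigma\succ0$, identities in $\mathcal F$ hold at every history. This proves conclusion 1.

The limiting encoder $z$ takes finitely many values, and $S=\{u^\top z:u\in\mathbb R^d\}$. We use the theorem of Leshno et al. (1993): if $\kappa$ is continuous and not a polynomial, the functions $\kappa(u^\top z+b)$ span a dense subspace of the continuous functions on any compact subset of $\mathbb R^d$. A Lipschitz function that is not affine is not a polynomial. On a finite set, the dense subspace is the whole space. Since $S$ is closed under each $M_a$,
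$$\mathcal P_aF(z)\in S\quad\text{for every function }F\text{ and every }a.\tag{15}$$
Taking $F$ to be an indicator proves ZP, with transition probabilities linear in $z$. As in Thm. 2 of Ni et al. (2024), the Bellman equation then recovers the reward:
$$\bar r_a=Q_a^*-\gamma\mathcal P_a\max_{a'}Q^*_{a'}\in S.$$
This proves conclusion 2.

Let $\tilde\phi$ be any self-predictive encoder. The elements of $\mathcal G$ that are measurable functions of $\tilde\phi$ form a subspace. It contains each $Q_a^*$ by value iteration, and it is closed under each $M_a$ by ZP. So it contains $S$, which proves conclusion 3.

Finally, the first paragraph applies equally to the coarsest abstraction. Hence $S$, its inner product, $\hat Q$, and the maps $M_a$ on $S$ are determined by $\kappa$, the coarsest abstract MDP, and the law of its state under $\mu$. This gives the stated dependence of $d_0$. ∎

**Proof of Corollary 1.** For $\gamma=0$ the operator $\mathcal T$ is constant, so Assumption 1 holds. The conditions RP and ZP do not involve the discount, so Thm. 1 gives convergence and conclusions 2 and 3. By (15) and $\bar r_a\in S$, the Bellman optimality operator for any discount maps $S^A$ into itself. Population fitted Q-iteration on $S^A$ is therefore exact value iteration, which converges to $Q^*$. ∎
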